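\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\IR}{\mathrm{IR}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sign}{\operatorname{sign}}

\title{Sharp Thresholds for the Irrepresentable Condition\\ after Removing Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Fang and Tang showed that removing the leading principal components of a factor design restores the Irrepresentable Condition for the Lasso. With $n$ observations, $p$ variables and $k$ active ones, their result requires $k=o(p^{1/3})$, $k^3\log p=o(n)$, pervasive factors and the exact number of factors. For sub-Gaussian designs, we weaken the growth conditions to $k=o(p)$ and $k^2+k\log p=o(n)$, and show that neither can be relaxed. When the idiosyncratic components are Gaussian or independent, the condition for a fixed sign vector needs only of order $k\log p$ observations. If moreover $p$ exceeds a constant multiple of $n$, the factors may have any strength and their number may be overestimated by a diverging amount. For standard Gaussian idiosyncratic components we find the exact constants. In particular, the pre-processed Lasso has the sign recovery threshold $n=2k\log p$ of a design without factors.
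\end{abstract}

\section{Introduction}

Variable selection is difficult when the explanatory variables share common sources of variation. We study this problem in the linear model
\begin{equation}\label{lm}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\quad \sigma>0,
\end{equation}
where the $n\times p$ design $X$ is independent of $\varepsilon$, and $\beta$ has support $S$ of size $k\ge1$. The Lasso \citep{Tib} essentially needs the Irrepresentable Condition to recover $S$ \citep{ZY,Wai}, and common factors can violate this condition. For independent standard Gaussian variables, the threshold for sign recovery is $n=2k\log p$ \citep{Wai,Dos}.

Several remedies transform the design first. \citet{JR} equalize its singular values, and \citet{Cev} cap them. \citet{KS}, \citet{FKW} and \citet{HFT} project out the leading principal components. The last paper calls this PROD with least important components. Its Theorem 1 verifies the Irrepresentable Condition for the projected design under a factor model. Its Theorem 3 treats diverging $k$: if the idiosyncratic covariance is diagonal, the irrepresentable constant tends to zero provided that
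\begin{equation}\label{old}
k=o(p^{1/3}),\qquad k^3\log p=o(n).
\end{equation}
Both \citet{HFT} and \citet{FKW} rely on the rate $p^{-1/2}+\sqrt{\log p/n}$ of \citet{FLM} for estimating the idiosyncratic components. Summing $k$ errors of that size gives at best the conditions $k=o(p^{1/2})$ and $k^2\log p=o(n)$. \citet{FLY} reach $k=o(p)$ and $k\log p=o(n)$, but for the estimation error and not for support recovery. These three analyses assume pervasive factors whose number is known or consistently estimated.

In this paper, we compare the projected design directly with the unobserved idiosyncratic design. This improves the earlier results in three ways. First, \eqref{old} is replaced by
\begin{equation}\label{new}
k=o(p),\qquad k^2+k\log p=o(n),
\end{equation}
which is optimal, and the term $k^2$ disappears for a fixed sign vector. Second, when $p\ge C_0n$, no factor strength or eigengap is needed, and an upper bound on the number of factors suffices. Third, the comparison is accurate enough to give exact threshold constants. We assume sub-Gaussian rows, which is stronger than the coordinatewise tail bounds of \citet{HFT}. With pervasive factors this is enough for \eqref{new}. The other improvements use Gaussian or independent idiosyncratic components.

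Overestimated factor models were studied by \citet{FL}, using external weights, and by \citet{LTWX}, using principal components. The latter prove that a fixed number of extra singular vectors are delocalized when $p/n$ converges and the factor strength diverges polynomially. Neither paper treats the Irrepresentable Condition. Our proofs borrow the leave-one-out comparison of singular subspaces \citep{ZZ}, the idea of iterating such comparisons \citep{BV}, and the Schur complement bound on the local density of eigenvalues \citep{ESY}. We apply the comparison to all leading eigenspaces at once, which removes the need for an eigengap.

Section \ref{s2} states the results, and Section \ref{s3} discusses their scope. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $A$, $\|A\|_1$ is its largest absolute column sum, $\sigma_i(A)$ is its $i$th largest singular value, and $A_j$ and $A_S$ are its columns indexed by $j$ and $S$. The columns of $E_S$ are the coordinate vectors $e_j$, $j\in S$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. We take $p\ge3$.

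\section{Methodology and Main Results}\label{s2}

\subsection{Irrepresentable Condition}

For an $n\times p$ matrix $A$ and $j\notin S$, let $\theta_j(A)=(A_S'A_S)^{-1}A_S'A_j$. For a deterministic $z\in\{-1,1\}^k$, define
\[
\IR(A)=\max_{j\notin S}\|\theta_j(A)\|_1,\qquad \IR_z(A)=\max_{j\notin S}|z'\theta_j(A)|.
\]
The condition studied by \citet{HFT} is $\IR(A)\le1-\gamma$ for some $\gamma>0$. It covers all sign vectors at once. The weaker condition $\IR_z(A)\le1-\gamma$ is the relevant one for a given $\beta$ with $\sign(\beta_S)=z$.

\subsection{PROD with Least Important Components}

The design follows the factor model
\[
X=L+K,\qquad L=FB',
\]
where $F$ is the $n\times s$ matrix of factors, $B$ is a deterministic $p\times s$ loading matrix of rank $s\ge0$, and $K$ holds the idiosyncratic components. Let $P_q$ project onto the first $q$ left singular vectors of $X$. The pre-processed design and the PROD estimator are
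\begin{equation}\label{prod}
M=(I-P_q)X,\qquad \widehat\beta\in\arg\min_{x\in\mathbb R^p}\{n^{-1}\|Y-Mx\|^2+\lambda_n\|x\|_1\}.
\end{equation}
Let $V$ be an orthonormal basis of the column space of $B$, and let
\[
h=\max_{j\le p}\|V'e_j\|^2
\]
be the largest leverage of the loadings, with $h=0$ if $s=0$. Bounded pervasive loadings, as in \citet{HFT}, have $h=O(1/p)$. However, $h$ does not change when the columns of $B$ are rescaled, so a bound on $h$ places no restriction on factor strength.

Fix an integer $\kappa\ge2$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $\kappa$, and $c,C$ may change between occurrences.

\begin{assumption}\label{a1}
The rows $w_1',\dots,w_n'$ of $K$ are i.i.d.\ with mean zero and covariance $\Sigma$. Moreover, $\lambda_{\min}(\Sigma)\ge1/\kappa$, $\|\Sigma\|_1\le\kappa$, and $\|x'w_t\|_{\psi_2}\le\kappa\|x\|$ for all $x$.
\end{assumption}

\begin{assumption}\label{a2}
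$F$ is independent of $K$, and $w_t$ either is Gaussian or has independent coordinates.
\end{assumption}

Under Assumption \ref{a2} we condition on $F$, so that $L$ is deterministic. The integer $\bar q\ge s$ below is the largest number of components that may be removed. The constant $C_0$ is fixed in the proof of Lemma \ref{l4}.

\begin{assumption}\label{a3}
At least one of the following holds:
{\rm(a)} $p\ge C_0n$;
{\rm(b)} $\bar q=s\ge1$ and $\sigma_s(L)\ge3\sqrt{C_0(n+p)}$.
\end{assumption}

Case (a) says nothing about the singular values of $L$. Case (b) is needed only when $p<C_0n$. If $F'F/n$ is well conditioned, it then asks that $\lambda_{\min}(B'B)$ exceed a constant, whereas pervasiveness asks for order $p$.

Let $\theta_j^*=\Sigma_{SS}^{-1}\Sigma_{Sj}$, and define $\IR^*$ and $\IR_z^*$ from $\theta_j^*$ as above. Our main result is the following.

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $\IR^*\le\kappa$. Put
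\[
a=\bar q+\log p+h(n+p),\qquad b=\bar q+\log p+k+kh(n+p),\qquad \delta=\frac{\sqrt{kab}}{n}.
\]
If $b\le cn$, then with probability at least $1-Cp^{-2}$, simultaneously for all $s\le q\le\bar q$, we have $\lambda_{\min}(M_S'M_S)\ge n/(4\kappa)$ and
\begin{align}
\max_{j\notin S}\|\theta_j(M)-\theta_j(K)\|&\le C\sqrt{ab}/n,\label{m1}\\
|\IR(M)-\IR^*|&\le C\sqrt{k(k+\log p)/n}+C\delta,\label{m2}\\
|\IR_z(M)-\IR_z^*|&\le C\sqrt{k\log p/n}+C\delta.\label{m3}
\end{align}
\end{theorem}

Since the bounds are simultaneous, $q$ may be chosen from the data. For pervasive factors, the next theorem dispenses with Assumption \ref{a2}.

\begin{theorem}\label{t2}
Suppose that Assumption \ref{a1} holds, $\IR^*\le\kappa$ and $1\le q=s\le\kappa$. Let $f_t'$ be the rows of $F$. Suppose that the pairs $(f_t,w_t)$ are i.i.d., with $Ef_t=0$, $Ef_tf_t'=I$, $Ef_tw_t'=0$ and $\|x'f_t\|_{\psi_2}\le\kappa\|x\|$. Suppose also that the rows of $B$ have norm at most $\kappa$ and $\lambda_{\min}(B'B)\ge p/\kappa$. If $k+\log p\le cn$ and $k\le cp$, then with probability at least $1-Cp^{-2}$,
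\[
|\IR(M)-\IR^*|\le C\sqrt{k(k+\log p)/n}+Ck/p.
\]
\end{theorem}

\begin{corollary}\label{c1}
Let $p\to\infty$, $h=O(1/p)$, $k=o(p)$ and $\IR^*\le\kappa$.

{\rm(i)} Suppose that Assumptions \ref{a1}--\ref{a3} hold with $\bar q\le n^{3/4}$, or that the model is as in Theorem \ref{t2}. If $k^2+k\log p=o(n)$, then $\IR(M)=\IR^*+o_p(1)$.

{\rm(ii)} Suppose that Assumptions \ref{a1}--\ref{a3} hold with $\bar q=O(\log p)$. If $k\log p=o(n)$, then $\IR_z(M)=\IR_z^*+o_p(1)$.
\end{corollary}

For diagonal $\Sigma$ we have $\IR^*=0$, so part (i) gives the conclusion $\IR(M)=o_p(1)$ of Theorem 3 of \citet{HFT} under \eqref{new}. Their Theorem 1 bounds the idiosyncratic correlations by $\alpha/(2k-1)$ with $\alpha<1$. For equal variances this implies $\IR^*\le\alpha$, so part (i) also extends that result to the range \eqref{new}.

\subsection{Sharp Thresholds}

Bound \eqref{m1} is of smaller order than the sampling error of $\theta_j(K)$, so exact constants carry over from $K$ to $M$. Let $\Phi$ be the standard normal distribution function, and define
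\[
\Lambda(u)=\frac{u^2}2+\log\{2\Phi(u)\},\qquad \Psi(x)=\inf_{u>0}\frac{x+\Lambda(u)}{u}.
\]

\begin{theorem}\label{t3}
Let $K$ have independent $N(0,1)$ entries, and let Assumptions \ref{a2} and \ref{a3} hold. Suppose that $p\to\infty$, $h=O(1/p)$, $\bar q=O(\log p)$, $k=o(p)$ and $k+\log p=o(n)$. Then, uniformly over $s\le q\le\bar q$,
\begin{align*}
\IR(M)&=\{1+o_p(1)\}\frac{k}{\sqrt n}\,\Psi\Big(\frac{\log p}{k}\Big)+o_p(1),\\
\IR_z(M)&=\{1+o_p(1)\}\sqrt{\frac{2k\log p}{n}}+o_p(1).
\end{align*}
\end{theorem}

Thus the condition $\IR(M)<1$ has a sharp threshold at $n=k^2\Psi(k^{-1}\log p)^2$. This is asymptotic to $2k^2/\pi$ when $\log p=o(k)$, and to $2k\log p$ when $k=o(\log p)$. It is always of order $k^2+k\log p$, so the second condition in \eqref{new} is necessary.

\subsection{Sign Recovery and Minimum Signal Strength}

The same analysis gives the threshold for the estimator itself.

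\begin{theorem}\label{t4}
Consider model \eqref{lm} in the setting of Theorem \ref{t3}. Let $q\in[s,\bar q]$ be any function of $X$, and fix $\eta>0$.

{\rm(i)} Suppose that $n\ge(2+\eta)k\log p$, $\sigma\sqrt{\log p/n}=o(\lambda_n)$ and $\min_{i\in S}|\beta_i|\ge C\lambda_n$, for a sufficiently large absolute constant $C$. Then, with probability tending to one, \eqref{prod} has a unique solution and $\sign(\widehat\beta)=\sign(\beta)$.

{\rm(ii)} Suppose that $n\le(2-\eta)k\log p$. Then, with probability tending to one, no $\lambda_n>0$ gives a solution with $\sign(\widehat\beta)=\sign(\beta)$.
\end{theorem}

The signal in part (i) may exceed $\sigma\sqrt{\log p/n}$ by an arbitrarily slowly diverging factor. Two examples show that the conditions on $p$ are also needed.

\medskip\noindent{\bf Example 1} Let $q=s=1$ and $B=(1,\dots,1)'$, and let all entries of $F$ and $K$ be independent $N(0,1)$. For fixed $k<p$ and $n\to\infty$, we have $\IR(M)\to k/(p-k)$ in probability. Letting $n$ grow fast enough with $p$, we see that neither the condition $k=o(p)$ nor the term $k/p$ in Theorem \ref{t2} can be improved.

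\medskip\noindent{\bf Example 2} Let $s=0$, $q=1$ and $S=\{1\}$, and let $w_t$ be Gaussian with $\Sigma=\mathrm{diag}(2,2,1,\dots,1)$. If $p/n\to0$, however slowly, then $P\{\IR(M)>1\}\ge1/2-o(1)$, although $\IR^*=0$. So one surplus component can destroy the Irrepresentable Condition, and Assumption \ref{a3}(a) is optimal up to the value of $C_0$.

\section{Discussions}\label{s3}

\subsection{PROD with Random Generations}

\citet{HFT} also project out $q$ directions generated independently of $X$. There is no analogous gain for that variant. If $X$ has i.i.d.\ centered Gaussian rows and $P$ is an independent projection of rank $q$, then $X'(I-P)X$ is Wishart with $n-q$ degrees of freedom. Hence $\IR((I-P)X)$ has the law of $\IR(X)$ computed from $n-q$ observations. In particular, the factor $1-q/n$ that appears in their Theorems 4 and 5 cancels between $X_S'(I-P)X_S$ and $X_S'(I-P)X_j$.

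\subsection{Remaining Questions}

Theorem \ref{t1} allows arbitrary serial dependence in the factors, but not in the idiosyncratic components. We have not optimized $C_0$. When $p<C_0n$, Example 2 shows that a result for $q>s$ needs further assumptions on $\Sigma$, and we do not prove one here.

\appendix
\section{Proofs for Theorems 1--4}

Write $\ell=\log p$, $W=XX'$, $P=P_q$ and $Z=(I-P)LV$. Since $q\ge s$, we have $\|M\|\le\|K\|$, and hence $\|Z\|\le2\|K\|$. Since $L=LVV'$, we have $M=(I-P)K+ZV'$ and
\begin{equation}\label{gram}
M'M=K'K-K'PK+K'ZV'+VZ'K+VZ'ZV'.
\end{equation}
We often use $\|V'x\|\le\sqrt h\|x\|_1$ and $\|V'E_S\|_F^2\le kh$.

The main task is to bound $PK$ and $Z'K$ in given directions, which is done in Lemma \ref{l4}. Lemma \ref{l1} collects standard estimates, Lemma \ref{l2} shows that the eigenvalues of $KK'$ are well spread, and Lemma \ref{l3} uses this to compare eigenspaces. The constants in Lemmas \ref{l1}--\ref{l3} do not depend on $C_0$.

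\begin{lemma}\label{l1}
Let $K$ have i.i.d.\ centered rows with covariance $\Sigma$ and the sub-Gaussian bound of Assumption \ref{a1}. Let $O$ be a deterministic $p\times\nu$ matrix with orthonormal columns. Let $\Gamma$ have $n$ columns and rank at most $m$, and be independent of $KO$. For $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$:

{\rm(i)} $\|\Gamma KO\|^2\le C\|\Gamma\|^2(m+\nu+x)$;

{\rm(ii)} $\|O'(K'K-n\Sigma)O\|\le C\{\sqrt{n(\nu+x)}+\nu+x\}$;

{\rm(iii)} if $\nu=1$, $\|\Gamma KO\|^2\le C\|\Gamma\|_F^2\,x$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l1}:} Condition on $\Gamma$. Independence of the rows gives $\|u'KOy\|_{\psi_2}\le C\|u\|\|y\|$ for fixed $u,y$. A union bound over $1/4$-nets of sizes $9^m$ and $9^\nu$ gives (i). Bernstein's inequality for $\|KOy\|^2$ and the second net give (ii). The triangle inequality for the sub-exponential norm, applied to the squared coordinates of $\Gamma KO$, gives (iii). \hfill$\square$

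\begin{lemma}\label{l2}
Under Assumptions \ref{a1} and \ref{a2}, let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $KK'$. There is $C_1\ge3$ such that, if $p\ge C_1n$, the following holds with probability at least $1-Cp^{-3}$. For all integers $m$ with $C_1\ell\le m\le n/3$, we have $\mu_{3m}<\mu_m$ and
\[
\sum_{i\ge3m}\frac1{\mu_m-\mu_i}\le C\sqrt{n/p}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l2}:} The entries of $K\Sigma^{-1/2}$ are independent, standardized and sub-Gaussian. We use two standard consequences \citep[Theorems 4.6.1 and 6.2.1]{Ver}. First, $\sigma_n(K\Sigma^{-1/2})\ge\sqrt p-C(\sqrt n+\sqrt x)$ with probability at least $1-2e^{-x}$. Thus $\mu_n\ge cp$ with probability at least $1-2e^{-cp}$. Second, by the Hanson--Wright inequality, a fixed projection $\Pi$ of rank $m_0$ satisfies $\|\Pi w_t\|^2\ge m_0/(2\kappa)$ with probability at least $1-2e^{-cm_0}$.

Delete row $t$ of $K$. Let $\mu_{ti}$, $i<n$, be the ordered squared singular values of the remaining matrix, and let $\xi_{ti}$ be the inner products of $w_t$ with its right singular vectors. The $\mu_{ti}$ interlace the $\mu_i$, so $\mu_{ti}\ge cp$. Take $m_0=\lceil C\ell\rceil$ with $C$ large. By a union bound over at most $n^2$ events, with probability at least $1-Cp^{-3}$, for every $t$, every sum of $m_0$ consecutive $\xi_{ti}^2$ is at least $m_0/(2\kappa)$. By interlacing, every real interval $\mathcal I$ then satisfies
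\begin{equation}\label{count}
\sum_{i:\,\mu_{ti}\in\mathcal I}\xi_{ti}^2\ge\frac{\#\{i:\mu_i\in\mathcal I\}-m_0}{2\kappa}.
\end{equation}

Let $\zeta\in\mathbb C$ have imaginary part $\eta>0$. Put $R=(KK'-\zeta I)^{-1}$ and $g=\operatorname{tr}R$. The Schur complement formula gives
\[
-\frac1{R_{tt}}=\zeta-\|w_t\|^2+\sum_i\frac{\mu_{ti}\xi_{ti}^2}{\mu_{ti}-\zeta}.
\]
The function $x\mapsto\im(x-\zeta)^{-1}$ takes values in $(0,1/\eta]$, and its upper level sets are intervals. Integrating \eqref{count} over these levels yields
\[
\frac{\im R_{tt}}{|R_{tt}|^2}\ge cp\,(\im g-m_0/\eta).
\]
If $\eta\im g\ge2m_0$, it follows that $|R_{tt}|^2\le C\im R_{tt}/(p\im g)$. Summing over $t$ gives
\begin{equation}\label{gb}
|g|^2\le n\sum_t|R_{tt}|^2\le Cn/p\qquad\text{whenever }\eta\im g\ge2m_0.
\end{equation}

Now let $2m_0\le m\le n/3$ and $\operatorname{Re}\zeta=\mu_m$. The quantity $\eta\im g$ is continuous in $\eta$ and tends to $n$ as $\eta\to\infty$. It cannot be at least $m$ for all $\eta>0$, since $|g|\ge m/\eta$ would then contradict \eqref{gb}. So we can choose $\eta$ with $\eta\im g=m$. Each eigenvalue within $\eta$ of $\mu_m$ contributes at least $1/2$ to $\eta\im g$. There are therefore at most $2m$ of them, and $\mu_m-\mu_{3m}>\eta$. Consequently,
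\[
\sum_{i\ge3m}\frac1{\mu_m-\mu_i}\le2\sum_{i\ge m}\frac{\mu_m-\mu_i}{|\mu_i-\zeta|^2}
=-2\operatorname{Re}g+2\sum_{i<m}\frac{\mu_i-\mu_m}{|\mu_i-\zeta|^2}\le2|g|+\frac m\eta\le3|g|.
\]
Now apply \eqref{gb}. \hfill$\square$

\medskip
Put $\tau=C_0(n+p)$, and fix one case of Assumption \ref{a3} that holds. Let $\mathcal E$ be the event that $\|K\|^2\le\tau/16$ and, in case (a), that the conclusion of Lemma \ref{l2} holds. For large $C_0$, Lemmas \ref{l1} and \ref{l2} show that $\mathcal E$ has probability at least $1-Cp^{-3}$.

For a positive semidefinite $n\times n$ matrix $A$, fix an ordered eigenbasis as a function of $A$. For $W$, use the basis that defines $P_q$. For $m<n$, let $\Pi_m^A$ project onto the first $m$ eigenvectors in case (a), and onto the first $s$ eigenvectors in case (b). For $m\ge n$, let $\Pi_m^A=I$. For a matrix $J$ with $n$ rows and an integer $d\ge1$, define
\[
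|J|_{A,d}=\max_{m\ge d}m^{-1/2}\|\Pi_m^AJ\|.
\]
Since the projections increase with $m$, for integers $\rho\ge1$ and $d\le n$ we have
\begin{equation}\label{scale}
|J|_{A,d}\le\sqrt\rho\,|J|_{A,\rho d},\qquad \|J\|\le\sqrt n\,|J|_{A,d}.
\end{equation}

\begin{lemma}\label{l3}
Let $D\ge1$, and let $C_0\ge64D^2$ be sufficiently large in terms of $D$ and $\kappa$. The following holds on $\mathcal E$. Let $O$ be $p\times\nu$ with orthonormal columns, let $\max(s+\nu,C_1\ell)\le d<n$, and suppose that
\[
|KO|_{W,d}\le D,\qquad \tau\|V'O\|^2\le D^2d.
\]
Then $A=X(I-OO')X'$ satisfies $\frac18|J|_{A,d}\le|J|_{W,d}\le8|J|_{A,d}$ for every $J$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l3}:} We omit the subscript $d$. To keep large factors under control, we apply the bounded increasing function $\varphi(x)=-\tau^2/(x+\tau)$, $x\ge0$, to $W$ and $A$.

Let $R=(W+\tau I)^{-1}$. Then $\|R^{1/2}X\|\le1$ and $\|R^{1/2}K\|\le1/4$. Hence $\|R^{1/2}L\|\le2$ and $\|\tau RL\|\le2\sqrt\tau$. Also $\|V'O\|\le D/\sqrt{C_0}\le1/8$. Since $XO=KO+LVV'O$, we obtain $\|R^{1/2}XO\|\le1/2$. The Woodbury formula gives
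\[
\varphi(W)-\varphi(A)=GG',\qquad G=\tau RXO(I-O'X'RXO)^{-1/2}.
\]
The contraction $\tau R$ commutes with every $\Pi_m^W$. Therefore
\begin{equation}\label{G}
|G|_W\le2\big(|KO|_W+2\sqrt{\tau/d}\,\|V'O\|\big)\le6D.
\end{equation}

Let $(W_1,W_2)$ be either $(W,A)$ or $(A,W)$, and label the projections and norms by 1 and 2. We claim that, for some $\epsilon_0\le C/\sqrt{C_0}$,
\begin{equation}\label{claim}
|J|_2\le4|J|_1(1+\epsilon_0|G|_1|G|_2)\qquad\text{for all }J.
\end{equation}
We use the bound $\|T\|\le\|H_2T-TH_1\|/\Delta$, valid for symmetric $H_1,H_2$ with $\lambda_{\min}(H_2)-\lambda_{\max}(H_1)\ge\Delta>0$ \citep{DK}. Suppose that $\Pi$ and $\widetilde\Pi$ project onto sets of eigenvectors of $\varphi(W_2)$ and $\varphi(W_1)$, and that the eigenvalues of the first set exceed those of the second by at least $\Delta$. The bound then gives
\begin{equation}\label{dk}
\|\Pi\widetilde\Pi\|\le\|\Pi G\|\,\|\widetilde\Pi G\|/\Delta.
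\end{equation}

Consider case (a), and fix $m\ge d$. Decompose $I=\Pi^1_{16m}+\sum_r(\Pi^1_{2r}-\Pi^1_r)$, where $r$ runs over those of $16m,32m,\dots$ that are less than $n$. The sum may be empty. Both $X$ and $X(I-OO')$ differ from $K$ by a matrix of rank at most $s+\nu\le m$. So the first $m$ eigenvalues of $W_2$ are at least $\mu_{2m}$, and the eigenvalues of $W_1$ with index above $r$ are at most $\mu_{r-m}$. The derivative of $\varphi$ is at least $1/4$ on $[0,\tau]$. Hence \eqref{dk} applies to $\Pi_m^2$ and $\Pi^1_{2r}-\Pi^1_r$ with $\Delta_r=(\mu_{2m}-\mu_{r-m})/4$, and
\[
\|\Pi_m^2J\|\le4\sqrt m\,|J|_1+\sqrt m\,|G|_2|G|_1|J|_1\sum_r\frac{2r}{\Delta_r}.
\]
The index sets $(r/2-m,r-m]$ are disjoint, have $r/2$ elements each, and lie above $6m$. Lemma \ref{l2}, applied at $2m$, therefore gives
\[
\sum_r\frac r{\Delta_r}\le8\sum_{i\ge6m}\frac1{\mu_{2m}-\mu_i}\le\frac C{\sqrt{C_0}}.
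\]
This proves \eqref{claim} in case (a).

In case (b), the $s$th eigenvalue of $W$ is at least $3\tau$ and the next is at most $\tau$. The corresponding gap of $\varphi(W)$ is at least $\tau/4$. By \eqref{scale} and \eqref{G}, $\|G\|^2\le36D^2n\le\tau/8$ for large $C_0$. By Weyl's inequality, \eqref{dk} applies to $\Pi_m^2$ and $I-\Pi_m^1$ with $\Delta=\tau/8$ whenever $d\le m<n$. Thus
\[
\|\Pi_m^2J\|\le\sqrt m\,|J|_1\{1+(8n/\tau)|G|_1|G|_2\}.
\]
This bound is trivial for $m\ge n$, so \eqref{claim} holds in case (b) too.

Finally, take $C_0$ so large that $36D^2\epsilon_0\le1/8$. Applying \eqref{claim} with $J=G$ and $(W_1,W_2)=(W,A)$ gives $|G|_A\le4|G|_W+|G|_A/2$. Hence $|G|_A\le8|G|_W$ and $\epsilon_0|G|_A|G|_W\le1$. Using \eqref{claim} in both directions completes the proof. \hfill$\square$

\begin{lemma}\label{l4}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $O_0$ be a deterministic $p\times\nu$ matrix with orthonormal columns, which are coordinate vectors if $w_t$ is not Gaussian. Let $\omega$ be the sum of the squared $\ell_1$ norms of these columns, and suppose that
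\[
d=\lceil\bar q+\nu+C_1\ell+\tau h\omega\rceil<n.
\]
Let $O_i$ be an orthonormal basis of the column space of $\Sigma^iO_0$. Let $\Gamma$ be an $n\times n$ matrix with $\|\Gamma\|\le1$ that is a function of $K(I-O_1O_1')$. Then, with probability at least $1-Cp^{-3}$, the matrix $J=\Gamma KO_0$ satisfies
\[
\|PJ\|^2\le Cd,\qquad\|J'Z\|^2\le C\tau d\qquad\text{for all }s\le q\le\bar q.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l4}:} Let $\rho=\kappa^4$ and $d_i=\rho^id$. The smallest singular value of $\Sigma^iO_0$ is at least $\kappa^{-i}$, and $\|\Sigma^i\|_1\le\kappa^i$. Therefore
\begin{equation}\label{coh}
\tau\|V'O_i\|^2\le\tau\kappa^{2i}\|V'\Sigma^iO_0\|_F^2\le\tau\kappa^{4i}h\omega\le d_i.
\end{equation}
The matrix $KO_i$ is independent of $K(I-O_{i+1}O_{i+1}')$. In the Gaussian case this holds because $O_i'\Sigma(I-O_{i+1}O_{i+1}')=0$. In the other case $\Sigma$ is diagonal, we may take $O_i=O_0$, and the two matrices involve disjoint columns of $K$.

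Put $A_i=X(I-O_{i+1}O_{i+1}')X'$. Apply Lemma \ref{l1}(i) with $x=m$ to $\Pi_m^{A_i}$ for all $m\ge d_i$, and to $\Pi_m^{A_0}\Gamma$ for all $m\ge d$. Outside an event of probability at most $C\sum_ie^{-d_i}\le Cp^{-3}$,
\begin{equation}\label{ind}
|KO_i|_{A_i,d_i}\le C_2\quad\text{for all }i\ge0,\qquad |J|_{A_0,d}\le C_2.
\end{equation}
Here $C_2\ge1$ does not depend on $C_0$. Set $D=8C_2\sqrt\rho$, and now fix $C_0$ as required by Lemma \ref{l3}. We work on the intersection of $\mathcal E$ and \eqref{ind}.

We show by downward induction on $i$ that $|KO_i|_{W,d_i}\le8C_2$. If $d_i\ge n$, all the projections involved equal $I$, and this follows from \eqref{ind}. Suppose that it holds for $i+1$ and that $d_i<n$. By \eqref{scale} and \eqref{coh}, we have $|KO_{i+1}|_{W,d_i}\le D$ and $\tau\|V'O_{i+1}\|^2\le D^2d_i$. By Lemma \ref{l3}, the norms $|\cdot|_{W,d_i}$ and $|\cdot|_{A_i,d_i}$ agree within a factor 8. So \eqref{ind} completes the step.

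The equivalence of norms at $i=0$ gives
\begin{equation}\label{end}
|J|_{W,d}\le8C_2,\qquad|KO_1|_{A_0,d}\le8D.
\end{equation}
Since $\|PJ\|\le\|\Pi_d^WJ\|$, the first conclusion follows.

For the second, assume $s\ge1$. Write $O=O_1$, $A=A_0$, $X^\circ=X(I-OO')$ and $K^\circ=K(I-OO')$. Since $\|V'O\|\le1/8$, the matrix $\widetilde V=(I-OO')V(I-V'OO'V)^{-1}$ has norm at most 2. Also $V'\widetilde V=I$, so
\[
LV=L\widetilde V=(X^\circ-K^\circ)\widetilde V.
\]
Let $Q$ be the spectral projection of $A=X^\circ X^{\circ\prime}$ on $(\tau,\infty)$. Its rank is at most $s$, because $\sigma_{s+1}(X^\circ)\le\|K\|$. Negative powers of $A$ below are taken on the range of $Q$. The last display gives
\begin{equation}\label{split}
\|(I-Q)LV\|\le3\sqrt\tau,\qquad\|A^{-1/2}QLV\|\le3.
\end{equation}
Together with \eqref{coh} and \eqref{end}, this yields
\[
\|A^{-1/2}QXO\|\le\tau^{-1/2}\|QKO\|+3\|V'O\|\le C\sqrt{d/\tau}.
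\]
Let $T=(I-P)QA^{1/2}$. Multiply $W-A=XOO'X'$ by $I-P$ on the left and by $QA^{-1/2}$ on the right. Since $P$ commutes with $W$, we get
\[
T=W(I-P)\,T\,A^{-1}Q-MO\,(A^{-1/2}QXO)'.
\]
As $\|W(I-P)\|=\|M\|^2\le\tau/16$, we have $\|T\|\le\|T\|/16+C\sqrt d$, so $\|T\|\le C\sqrt d$. Now write
\[
J'Z=J'(I-Q)LV-(PJ)'(I-Q)LV+J'T\,A^{-1/2}QLV.
\]
The matrix $\Gamma'(I-Q)LV$ is a function of $K^\circ$ of rank at most $s$, and it does not involve $q$. By Lemma \ref{l1}(i) and \eqref{split}, the first term has norm at most $C\sqrt{\tau d}$ with probability at least $1-2p^{-3}$. The other two terms obey the same bound by \eqref{split}, because $\|PJ\|+\|T\|\le C\sqrt d$ and $\|J\|\le\sqrt\tau$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}:} Fix $j\notin S$. Each event used below has probability at least $1-Cp^{-3}$, so a union bound over $j$ gives the stated probability. We work on $\mathcal E$, where $\|Z\|^2\le\tau$. By Lemma \ref{l1}(ii), $\lambda_{\min}(K_S'K_S)\ge n/(2\kappa)$. Put $K_S^+=(K_S'K_S)^{-1}K_S'$ and
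\[
v^*=e_j-E_S\theta_j^*,\qquad v=e_j-E_S\theta_j(K).
\]
Then $1\le\|v^*\|\le\|v^*\|_1\le1+\kappa$ and $E_S'\Sigma v^*=0$. In the non-Gaussian case $v^*=e_j$. In both cases $Kv^*$ is independent of $K_S$.

The difference $u=\theta_j(K)-\theta_j^*$ equals $K_S^+Kv^*$. Parts (i) and (iii) of Lemma \ref{l1} give
\begin{equation}\label{orc}
\|u\|^2\le C(k+\ell)/n,\qquad|z'u|^2\le Ck\ell/n,\qquad\|V'E_Su\|^2\le Ckh\ell/n.
\end{equation}
Since $v=v^*-E_Su$ and $\tau kh\le Cb\le Cn$, it follows that
\begin{equation}\label{b1}
\tau\|V'v\|^2\le C(\tau h+\ell)\le Ca,\qquad\tau\|V'E_S\|^2\le Cb.
\end{equation}

We apply Lemma \ref{l4} twice. First take $O_0=E_S$ and $\Gamma=I$, so that $d\le Cb$. Then take $O_0=v^*/\|v^*\|$, so that $d\le Ca$, and let $\Gamma$ project onto the orthogonal complement of the columns of $K_S$. This $\Gamma$ is allowed, because $O_1'E_S=0$ and hence $K_S=K(I-O_1O_1')E_S$. It satisfies $\Gamma Kv^*=Kv$. In both applications $d<n$ if $c$ is small. We obtain
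\begin{equation}\label{b2}
\|PK_S\|^2\le Cb,\quad\|Z'K_S\|^2\le C\tau b,\quad\|PKv\|^2\le Ca,\quad\|Z'Kv\|^2\le C\tau a.
\end{equation}
From $M-K=-PK+ZV'$, \eqref{b1} and \eqref{b2}, we get
\begin{equation}\label{close}
\|M_S-K_S\|\le C\sqrt b,\qquad\|Mv-Kv\|\le C\sqrt a.
\end{equation}
For small $c$, the first bound gives $\lambda_{\min}(M_S'M_S)\ge n/(4\kappa)$.

Multiply \eqref{gram} by $E_S'$ on the left and by $v$ on the right. The first term vanishes, because $K_S'Kv=0$. By \eqref{b1} and \eqref{b2}, each of the other four has norm at most $C\sqrt{ab}$. Since
\[
\theta_j(M)-\theta_j(K)=(M_S'M_S)^{-1}M_S'Mv,
\]
this proves \eqref{m1}. Combining \eqref{m1} with \eqref{orc} and $|z'x|\le\|x\|_1\le\sqrt k\|x\|$ for $x\in\mathbb R^k$ gives \eqref{m2} and \eqref{m3}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}:} The conditions on $B$ give $h\le C/p$. Put $N=n+p$ and $d=k+\ell$. Fix $j\notin S$, and let $\mathcal T=S\cup\{j\}$. Let $O$ be an orthonormal basis of the span of the columns of $E_{\mathcal T}$ and $V$. Apply Lemma \ref{l1} to $K$ and to the matrix $(F,K)$. With probability at least $1-Cp^{-3}$, we have $\|K\|^2\le CN$ and
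\[
\|F'F-nI\|+\|F'K_{\mathcal T}\|+\|O'(K'K-n\Sigma)O\|\le C\sqrt{nd}.
\]
In particular, $\|K_{\mathcal T}\|+\|KV\|\le C\sqrt n$. The hypotheses imply $n,p\ge1/c$. So for small $c$ we have $\sigma_s(L)^2\ge np/(2\kappa)\ge4\|K\|^2$, and hence $\sigma_s(X)\ge\sigma_s(L)/2$.

Let $\widehat U\widehat D\widehat V'$ be the rank $s$ truncated singular value decomposition of $X$. In the identity $\widehat U=L\widehat V\widehat D^{-1}+K\widehat V\widehat D^{-1}$, the second term has norm at most $2\|K\|/\sigma_s(L)\le1$. The first therefore has norm at most 2, and its columns lie in the column space of $F$. Hence
\[
\|PK_{\mathcal T}\|\le C(\sqrt d+\sqrt{N/p}).
\]
Next, $M=X(I-\widehat V\widehat V')$ implies $\|L(I-\widehat V\widehat V')\|\le2\|K\|$. Thus $\|(I-\widehat V\widehat V')V\|\le2\|K\|/\sigma_s(L)$, and $\|MV\|\le CN/\sqrt{np}$. Since $Z=MV-KV+PKV$, every $x$ supported on $\mathcal T$ satisfies
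\[
\|Z'Kx\|\le C(\sqrt{nd}+N/\sqrt p)\|x\|+n\|V'\Sigma x\|\le C\sqrt{nd}\,\|x\|+CN\|x\|_1/\sqrt p.
\]
Let $v^*=e_j-E_S\theta_j^*$. Since $E_S'\Sigma v^*=0$, we have $\|K_S'Kv^*\|\le C\sqrt{nd}$. Also $\|V'v^*\|^2\le C/p$, $\|V'E_S\|^2\le Ck/p$ and $\|Z\|^2\le CN$. Inserting these bounds in \eqref{gram} gives
\[
\|M_S'Mv^*\|\le C(\sqrt{nd}+\sqrt k\,N/p).
\]
Moreover, $\|M_S-K_S\|^2\le C(d+kN/p)$, so $\lambda_{\min}(M_S'M_S)\ge n/(4\kappa)$ for small $c$. Therefore
\[
\|\theta_j(M)-\theta_j^*\|_1\le\sqrt k\,\|(M_S'M_S)^{-1}M_S'Mv^*\|\le C(\sqrt{kd/n}+k/p+k/n).
\]
The last term is dominated by the first. A union bound over $j$ completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{c1}:} The case of Theorem \ref{t2} is immediate. In the other cases $h(n+p)=O(1+n/p)$ and $b=o(n)$, so it suffices to show that $\delta\to0$. For (i), put $m=\bar q+\ell+k$, and note that $m=O(p)$. Then
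\[
\delta^2=O\Big(\frac{km^2}{n^2}+\frac{k^2}{n}\cdot\frac mp+\frac{k^2}{p^2}\Big)=o(1),
\]
where we used $k\bar q^2/n^2\le k/\sqrt n$. For (ii), the condition $\bar q=O(\ell)$ gives
\begin{equation}\label{del}
\delta^2=\frac{ka}{n}\cdot\frac bn=o\Big(\frac{k\ell}{n}+\frac kp\Big),
\end{equation}
which tends to zero. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}:} The function $\Lambda$ is the log moment generating function of $|N(0,1)|$. Put $\alpha_0=\sqrt{2/\pi}$. Jensen's inequality and the concavity of $\log\Phi$ give $\max(\alpha_0u,u^2/2)\le\Lambda(u)\le\alpha_0u+u^2/2$ for $u>0$. Hence
\begin{equation}\label{psi}
\max(\alpha_0,\sqrt{2x})\le\Psi(x)\le\alpha_0+\sqrt{2x}.
\end{equation}
Here $b=o(n)$ and \eqref{del} holds, so $\delta=o(1+\sqrt{k\ell/n})$. By \eqref{m1} and \eqref{psi}, it suffices to prove both statements with $K$ in place of $M$.

Given $K_S$, we can write $\theta_j(K)=(K_S'K_S)^{-1/2}g_j$ with independent $g_j\sim N(0,I_k)$. Also $\|K_S'K_S/n-I\|=o_p(1)$ and $\log(p-k)\sim\ell$. The $z'\theta_j(K)$ are conditionally i.i.d.\ centered normal variables with variance $\{1+o_p(1)\}k/n$. This proves the statement for $\IR_z$.

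Since $\max_j\|g_j\|=O_p(\sqrt{k+\ell})$, we have $\sqrt n\,\IR(K)=\max_j\|g_j\|_1+o_p(\sqrt{k(k+\ell)})$. It remains to show that $\max_j\|g_j\|_1=\{1+o_p(1)\}k\Psi(\ell/k)$. Passing to subsequences, assume that $\ell/k\to x\in[0,\infty]$. Gaussian concentration gives
\[
\max_j\|g_j\|_1\le\alpha_0k+\{1+o_p(1)\}\sqrt{2k\ell}.
\]
If $x=0$, the law of large numbers for a single $\|g_j\|_1$ gives a matching lower bound. If $x=\infty$, the lower bound $\max_jz'g_j$ does so. By \eqref{psi}, these two cases are settled.

If $0<x<\infty$, then $k\to\infty$. Cram\'er's theorem gives $P(\|g_j\|_1>ky)=\exp\{-k\Lambda^*(y)+o(k)\}$ for $y>\alpha_0$, where $\Lambda^*(y)=\sup_{u>0}\{uy-\Lambda(u)\}$. On $(\alpha_0,\infty)$ this function is continuous and strictly increasing, with inverse $\Psi$. So the binomial number of $j$ with $\|g_j\|_1>ky$ has mean tending to zero if $y>\Psi(x)$, and to infinity if $y<\Psi(x)$. This proves the claim. \hfill$\square$

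\medskip
\noindent\textbf{Proof of Theorem \ref{t4}:} We follow the primal--dual argument of \citet{Wai}. Let $z=\sign(\beta_S)$ and $r_j=M_j-M_S\theta_j(M)$. Since $M'X=M'M$, the optimality conditions show that \eqref{prod} has a solution with the signs of $\beta$ if and only if
\begin{align}
&\sign\{\beta_S+(M_S'M_S)^{-1}(M_S'\varepsilon-n\lambda_nz/2)\}=z,\label{k1}\\
&|z'\theta_j(M)+2r_j'\varepsilon/(n\lambda_n)|\le1\quad\text{for all }j\notin S.\label{k2}
\end{align}
If all inequalities in \eqref{k2} are strict, this solution is unique, because $M_S$ has full column rank.

In the notation of the proof of Theorem \ref{t1},
\[
r_j-K_j=(Mv-Kv)-K_S\theta_j(K)-M_S\{\theta_j(M)-\theta_j(K)\}.
\]
By \eqref{m1}, \eqref{orc} and \eqref{close}, $\max_j\|r_j-K_j\|=O_p(\sqrt b)=o_p(\sqrt n)$. Since $\ell=o(n)$, it follows that
\begin{equation}\label{orth}
\max_{i,j\notin S}|r_i'r_j/n-1\{i=j\}|=o_p(1).
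\end{equation}

For (i), Theorem \ref{t3} gives $\IR_z(M)\le\sqrt{2/(2+\eta)}+o_p(1)$. Conditioning on $X$, we find that $\max_j|r_j'\varepsilon|/n$ and $\|(M_S'M_S)^{-1}M_S'\varepsilon\|_\infty$ are both $O_p(\sigma\sqrt{\ell/n})=o_p(\lambda_n)$. Hence \eqref{k2} holds strictly with probability tending to one.

For $i\in S$, let $\vartheta_i$ be the coefficient vector in the regression of $M_i$ on $M_{S\setminus\{i\}}$, and let $z_{-i}$ be $z$ without $z_i$. Block inversion gives
\[
[(M_S'M_S)^{-1}z]_i=[(M_S'M_S)^{-1}]_{ii}\,(z_i-z_{-i}'\vartheta_i).
\]
Apply \eqref{m3} to each of the $k$ sets $S\setminus\{i\}$; nothing is needed if $k=1$. Here $k\ell/n\le1/2$ and $\delta\to0$. So $\max_i|z_{-i}'\vartheta_i|\le C$ with probability at least $1-Ckp^{-2}$. Thus $n\|(M_S'M_S)^{-1}z\|_\infty\le C$, and \eqref{k1} follows from the condition on $\min_{i\in S}|\beta_i|$.

For (ii), fix an integer $m$. The $m$th largest of the conditionally i.i.d.\ normal variables $z'\theta_j(K)$ equals $\{1+o_p(1)\}\sqrt{2k\ell/n}$. By \eqref{m1} and \eqref{del}, with probability tending to one there are $m$ indices $j$, determined by $X$, with $z'\theta_j(M)>1$. If \eqref{k2} holds for some $\lambda_n>0$, then $r_j'\varepsilon<0$ for all these indices. By \eqref{orth}, the conditional probability of this event given $X$ is $2^{-m}+o_p(1)$. Since $m$ is arbitrary, the proof is complete. \hfill$\square$

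\section{Proofs for Examples 1 and 2}

\noindent\textbf{Proof of Example 1:} Let $\mathbf 1$ be the vector of ones. The matrix $X'X/n$ converges to $I+\mathbf 1\mathbf 1'$, whose largest eigenvalue is simple. Hence $M'M/n\to I-\mathbf 1\mathbf 1'/p$, and for every $j\notin S$,
\[
\theta_j(M)\to-(I_k-\mathbf 1_k\mathbf 1_k'/p)^{-1}\mathbf 1_k/p=-\mathbf 1_k/(p-k)
\]
in probability. The limit has $\ell_1$ norm $k/(p-k)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Example 2:} By Lemma \ref{l1}(ii), $\|X'X/n-\Sigma\|=o_p(1)$. So the leading eigenvector of $X'X$ is within $o_p(1)$ of its normalized projection $y=e_1\cos\phi+e_2\sin\phi$ onto the span of $e_1$ and $e_2$. The law of $X$ is invariant under rotations of this plane, so $\phi$ is uniform modulo $\pi$. We have $\|M'M/n-(\Sigma-2yy')\|=o_p(1)$. Therefore $\theta_2(M)$ converges in distribution to
\[
\frac{-2\cos\phi\sin\phi}{2-2\cos^2\phi}=-\cot\phi,
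\]
and $P(|\cot\phi|>1)=1/2$. \hfill$\square$

\end{document}
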